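\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\nat}{{\mathbb N}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy
\title[Weighted total progeny and passage time distributions]{On the infinite divisibility of weighted\\ total progeny and passage time distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The total progeny of a Galton-Watson process, conditioned to be finite, is shown to remain infinitely divisible when its distribution is weighted by $t^k$. This holds for every offspring distribution, every number of ancestors and every real $k\leq1$ for which the weight is integrable. The same is true for the downward passage times of spectrally positive L\'evy processes. For each $k>1$ both statements have counterexamples. The results follow from a closure theorem for the class of distributions on $(0,\infty)$ whose Laplace transform $L$ makes $-L/L'$ a Bernstein function. This class contains the distributions above and all nonzero generalized gamma convolutions. Among the positive measurable weights of at most exponential growth we determine exactly those which map the class into itself. The proof rests on a recursion of Panjer type.
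\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Given a probability distribution $\mu$ on $(0,\infty)$ and a positive $\mu$-integrable function $w$, the corresponding weighted distribution is
$$\mu^w(dt)=\frac{w(t)\,\mu(dt)}{\int w\,d\mu}.$$
Exponential weights preserve infinite divisibility, but other weights need not. For instance, let $\mu$ be the law of $1+N$ with $N$ Poisson. Weighting by $1/t$ gives a zero-truncated Poisson distribution, which is not infinitely divisible. We will show that the total progeny of a branching process behaves quite differently, whatever its offspring distribution is.

Our starting point is the family
\begin{equation}\label{pk}
p_k(n)=\frac1{S(k,\theta,\lambda)}\,\frac{(\theta+\lambda n)^{n+k-1}}{n!}\,e^{-(\theta+\lambda n)}\quad\text{ for }n\in\nat_0,
\end{equation}
with $\theta>0$, $\lambda\in(0,1)$ and a normalizing constant $S(k,\theta,\lambda)$, which Finner, Kern and Scheer \cite{FKS} study as a model for claim numbers. For $k=0$ it is the generalized Poisson distribution (GPD) and for $k=1$ a compound Bartlett distribution. Both are infinitely divisible, and Section 3.5 of \cite{FKS} asks about the other integers $k$. After a shift by $\theta/\lambda$, the GPD is a convolution power of the total progeny distribution for Poisson offspring, and \eqref{pk} arises from it by the weight $t^k$. The question thus concerns one instance of the weighted Lagrangian distributions of \cite{Jan,CF}. It can be posed for every offspring distribution and, in continuous time, for the passage times of every L\'evy process without negative jumps.

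Without a weight the infinite divisibility of all these laws is classical; see \cite{Ber,BS,SvH}, and \cite{BKKK,CP} for later developments. The weight $t$ is handled by differentiating the transform; cf.\ Pakes \cite{Pak}. For a single ancestor and $k<0$ one can use that log-convex sequences and products of renewal sequences are renewal sequences \cite{Kin}. For Brownian motion the weighted laws are generalized inverse Gaussian, and their infinite divisibility is a theorem of Barndorff-Nielsen and Halgreen \cite{BH}. The closest general results known to us are due to Bondesson \cite{Bon}. He proved that densities proportional to $t^{\gamma-1}\prod_i(t+b_i)^{-s_i}$ with positive parameters are generalized gamma convolutions (GGC), and that the GGC class is stable under weighting by negative powers; see Sections 5.1 and 6.2 there. A nondegenerate GGC is absolutely continuous. Hence these results cover neither total progenies nor the passage times of compound Poisson processes with drift.

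We treat all these laws together in the class $\RR$ of distributions on $(0,\infty)$ whose Laplace transform $L$ is such that $-L/L'$ is a Bernstein function. Our main result, Theorem \ref{main}, says that a positive measurable weight $h$ of at most exponential growth preserves $\RR$ if and only if
\begin{equation}\label{adm}
-\frac{h'(t)}{h(t)}=\beta(1/t)-c\quad\text{ for }t>0
\end{equation}
with a Bernstein function $\beta$ and some $c\in\rr$. In this case both $h(t)$ and $t\,h(t)$, whenever they are integrable, turn every member of $\RR$ into an infinitely divisible law. In particular this applies to all real powers $t^k$ with $k\leq1$. The bound $1$ is best possible for total progenies, for passage times, and even for the family \eqref{pk} when $\theta$ is allowed to vary. We do not determine which individual laws remain infinitely divisible for a given $k>1$.

In Section 2 we introduce the class $\RR$, describe its lattice members by a recursion and show that it contains the laws just mentioned. Section 3 gives the characterization of the weights, and shows that the nonincreasing ones also preserve self-decomposability within $\RR$. In Section 4 we draw the consequences for branching processes, L\'evy processes and the family \eqref{pk}, with an overview in Section 4.3. The Appendix lists the standard facts (F1)--(F3) on completely monotone functions that we use and proves one elementary lemma.

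\section{Distributions of renewal type}

A smooth function $\eta$ on $(0,\infty)$ is completely monotone if $(-1)^n\eta^{(n)}\geq0$ for all $n\in\nat_0$. A Bernstein function is a nonnegative function with a completely monotone derivative. For a probability distribution $\mu$ on $(0,\infty)$ let
$$L_\mu(q)=\int e^{-qt}\,\mu(dt)\quad\text{ and }\quad m_\mu(q)=-\frac{L_\mu(q)}{L_\mu'(q)}\quad\text{ for }q>0.$$
The function $m_\mu$ is positive and real analytic. We say that $\mu$ is of \emph{renewal type}, and write $\mu\in\RR$, if $m_\mu$ is a Bernstein function. Derivative ratios of this kind also serve as a modeling device for species accumulation curves in \cite{LL}.

\begin{lemma}\label{basic}
{\rm(a)} Every $\mu\in\RR$ is infinitely divisible. If $\mu$ has a finite mean, then $\mu^w$ with $w(t)=t$ is infinitely divisible as well.

{\rm(b)} The class $\RR$ is closed under changes of scale, positive convolution powers, integrable weights $e^{ct}$ with $c\in\rr$, and weak limits that are concentrated on $(0,\infty)$.
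\end{lemma}
\begin{proof}
Write $m=m_\mu$. The function $-(\log L_\mu)'=1/m$ is completely monotone by (F1). For $w(t)=t$ the Laplace transform of $\mu^w$ is proportional to $L_\mu/m$, and $-(\log(L_\mu/m))'=(1+m')/m$ is completely monotone too. Thus (a) follows from (F3).

The first three operations in (b) replace $m(q)$ by $m(bq)/b$, by $m(q)/r$ and, for large $q$, by $m(q-c)$. In the last case we apply (F2) to the derivative. If $\mu_N\to\mu$ weakly, then $L_{\mu_N}$ and $L_{\mu_N}'$ converge pointwise. Hence $m_{\mu_N}\to m_\mu$, and (F1) applies.
\end{proof}

Now fix $a>0$ and a nonnegative sequence $(p_n)_{n\in\nat_0}$ with $p_0>0$. We associate with them the formal power series
\begin{equation}\label{series}\begin{split}
&P(z)=\sum_{n\geq0}p_nz^n,\qquad F(z)=aP(z)+zP'(z)=\sum_{n\geq0}(a+n)p_nz^n,\\
&C(z)=\frac{zP'(z)}{F(z)}=\sum_{j\geq1}c_jz^j,\qquad U(z)=\frac{F(z)}{aP(z)}=\frac1{1-C(z)}=\sum_{n\geq0}u_nz^n.
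\end{split}\end{equation}
The series $C$ and $U$ do not depend on the normalization of $(p_n)$. Equivalently, the $c_j$ are the unique coefficients for which the recursion of Panjer type
\begin{equation}\label{panjer}
np_n=\sum_{j=1}^nc_j\,(a+n-j)\,p_{n-j}\quad\text{ for }n\in\nat
\end{equation}
holds. Since $zP'/P=a(U-1)$, we also have
\begin{equation}\label{logs}
\log\frac{P(z)}{P(0)}=a\sum_{n\geq1}\frac{u_n}n\,z^n,\qquad\log\frac{F(z)}{F(0)}=\log\frac{P(z)}{P(0)}+\sum_{r\geq1}\frac{C(z)^r}r.
\end{equation}

\begin{lemma}\label{lattice}
Let $Z$ have the distribution $(p_n)_{n\in\nat_0}$ with $p_0>0$. The law $\mu$ of $a+Z$ belongs to $\RR$ if and only if $c_j\geq0$ for all $j\in\nat$. In this case $\sum_jc_j\leq1$ and
\begin{equation}\label{mC}
m_\mu(q)=\frac{1-C(e^{-q})}a\quad\text{ for }q>0.
\end{equation}
\end{lemma}
\begin{proof}
We have $L_\mu(q)=e^{-aq}P(e^{-q})$ and $-L_\mu'(q)=e^{-aq}F(e^{-q})$. As $C$ converges near $0$, \eqref{mC} holds for large $q$, and there $m_\mu'(q)=a^{-1}\sum_jjc_je^{-jq}$. If $m_\mu'$ is completely monotone, uniqueness of Laplace transforms gives $c_j\geq0$. Conversely, if all $c_j\geq0$, then by (F2) this expansion is valid for every $q>0$. Hence $\mu\in\RR$ and \eqref{mC} holds for every $q>0$. Finally $m_\mu>0$ yields $\sum_jc_j\leq1$.
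\end{proof}

So the condition means that $(u_n)$ is a renewal sequence, which explains the name.

Our first example is a Galton-Watson process with $a\in\nat$ ancestors and offspring probability generating function (pgf) $g(z)=\sum_jg_jz^j$, where $g_0>0$. Its total progeny, ancestors included, is denoted by $T_a$. In the actuarial model of \cite{FKS} this is the number of all claims caused by $a$ initial claims. It is well known that
\begin{equation}\label{GW}
\Exp[z^{T_a};\,T_a<\infty]=G(z)^a,\quad\text{ where }\quad G(z)=z\,g(G(z)).
\end{equation}
Our second example is a L\'evy process $(X_t)_{t\geq0}$ which has no negative jumps and is not a subordinator. Let $\Exp[e^{-xX_t}]=e^{t\psi(x)}$ for $x\geq0$, and let $\tau_a=\inf\{t:X_t<-a\}$ for $a>0$. By Theorem VII.1 of \cite{Ber},
\begin{equation}\label{Levy}
\Exp[e^{-q\tau_a};\,\tau_a<\infty]=e^{-a\Phi(q)},
\end{equation}
where $\Phi$ is a Bernstein function with $\psi(\Phi(q))=q$. From now on the laws of $T_a$ and $\tau_a$ are understood to be conditioned on finiteness.

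\begin{lemma}\label{examples}
The class $\RR$ contains the laws of $T_a$ and $\tau_a$ and every GGC other than the point mass at $0$. For $Z=T_a-a$ we have $C(z)=z\,g'(G(z))$.
\end{lemma}
\begin{proof}
For $Z=T_a-a$ the series $P$ is proportional to $(G(z)/z)^a$, so that $U=zG'/G$. Differentiating \eqref{GW} gives $G'\cdot(1-zg'(G))=G/z$. Hence $C=zg'(G)$, which has nonnegative coefficients, and Lemma \ref{lattice} applies.

For $\tau_a$ we get $m_\mu=1/(a\Phi')=\psi'(\Phi)/a$ from \eqref{Levy}, and thus $m_\mu'=\psi''(\Phi)\,\Phi'/a$. By the L\'evy-Khintchine formula $\psi''$ is completely monotone. Hence so is $m_\mu'$ by (F1).

For a GGC the function $1/m_\mu$ is a Stieltjes function by definition \cite{Bon}. The reciprocal of a nonzero Stieltjes function is a Bernstein function by Theorem 7.3 of \cite{SSV}.
\end{proof}

\section{Weighted distributions of renewal type}

We call a function $h:(0,\infty)\to(0,\infty)$ \emph{admissible} if it is differentiable and satisfies \eqref{adm} for some Bernstein function $\beta$ and some $c\in\rr$. Products and positive powers of admissible functions are admissible. Examples are $e^{ct}$ and
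$$(t+b)^{-s}\quad(b,s\geq0),\qquad\exp(-t^\gamma)\quad(0<\gamma\leq1),$$
for which $\beta(x)=sx/(1+bx)$ and $\beta(x)=\gamma x^{1-\gamma}$, respectively. Every admissible function is $e^{ct}$ times a nonincreasing function, so it satisfies the growth condition of the following theorem.

\begin{theorem}\label{main}
Let $h:(0,\infty)\to(0,\infty)$ be measurable with $h(t)=O(e^{bt})$ as $t\to\infty$ for some $b>0$.

{\rm(a)} We have $\mu^h\in\RR$ for every $\mu\in\RR$ with $\int h\,d\mu<\infty$ if and only if $h$ is admissible.

{\rm(b)} Let $h$ be admissible, let $\mu\in\RR$, and let $w(t)=h(t)$ or $w(t)=t\,h(t)$. If $w$ is $\mu$-integrable, then $\mu^w$ is infinitely divisible.

{\rm(c)} Let $\mu\in\RR$ be self-decomposable. If $h$ is admissible, nonincreasing and $\mu$-integrable, then $\mu^h$ is self-decomposable.
\end{theorem}

We first prove a version for power series, then pass to the limit, and finally show that admissibility is necessary.

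\subsection{Lattice distributions}

Let $\CC$ be the set of functions $f(t)=\eta(1/t)$ on $(0,\infty)$ with $\eta$ completely monotone. For fixed $a>0$ define
\begin{equation}\label{D}
Df(t)=t\,\frac{f(t)-f(a)}{t-a},
\end{equation}
extended by continuity to $t=a$. By Lemma \ref{cone} in the Appendix, $\CC$ is stable under products, under shifts $f\mapsto f(\cdot+b)$ with $b\geq0$, and under $D$.

\begin{theorem}\label{discrete}
Let $a>0$ and let $(p_n)_{n\in\nat_0}$ be nonnegative with $p_0>0$. Let $h$ be a positive function on $a+\nat_0$ which satisfies $h(t+1)=\rho(t)h(t)$ there for some $\rho\in\CC$. Put $\tilde p_n=h(a+n)p_n$ and mark the quantities \eqref{series} belonging to $(\tilde p_n)$ with a tilde.

{\rm(a)} Each $\tilde c_n$ is a polynomial in $c_1,\ldots,c_n$ whose coefficients are nonnegative and depend only on $a$ and $\rho$. In particular, if all $c_j\geq0$, then all $\tilde c_j\geq0$.

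{\rm(b)} If all $c_j\geq0$, the sequence $(u_n)_{n\in\nat_0}$ is nonincreasing and $\rho\leq1$ on $(0,\infty)$, then $(\tilde u_n)_{n\in\nat_0}$ is nonincreasing.
\end{theorem}
\begin{proof}
(a) Let $v_n=(a+n)\tilde p_n$ be the coefficients of $\tilde F$ and let
$$\rho_j(t)=\rho(t)\rho(t+1)\cdots\rho(t+j-1)\quad\text{ for }j\in\nat.$$
Then $\rho_j\in\CC$, and $h(t+j)=\rho_j(t)h(t)$ on $a+\nat_0$. Multiplying \eqref{panjer} by $h(a+n)$ we obtain
\begin{equation}\label{wpanjer}
n\tilde p_n=\sum_{j=1}^nc_j\,\rho_j(a+n-j)\,v_{n-j}.
\end{equation}
For $f\in\CC$ define the formal power series
$$B_f(z)=\frac1{\tilde F(z)}\sum_{n\geq0}f(a+n)\,v_nz^n.$$
In this notation \eqref{wpanjer} reads
\begin{equation}\label{Ctilde}
\tilde C(z)=\sum_{j\geq1}c_jz^jB_{\rho_j}(z).
\end{equation}
It therefore suffices to treat the coefficients of $B_f$ for all $f\in\CC$.

Put $K_jf(t)=\rho_j(t)\,(Df)(t+j)$. The three stability properties show that $K_j$ maps $\CC$ into itself. By \eqref{D} and \eqref{wpanjer} we have for every $n\in\nat_0$
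$$\big(f(a+n)-f(a)\big)v_n=(Df)(a+n)\,n\tilde p_n=\sum_{j=1}^nc_j\,(K_jf)(a+n-j)\,v_{n-j},$$
that is,
$$B_f(z)=f(a)+\sum_{j\geq1}c_jz^jB_{K_jf}(z).$$
Every application of this identity raises the degree of the remainder by at least one. Iteration therefore gives
\begin{equation}\label{Bf}
B_f(z)=f(a)+\sum_{r\geq1}\ \sum_{j_1,\ldots,j_r\geq1}(K_{j_r}\cdots K_{j_1}f)(a)\;c_{j_1}\cdots c_{j_r}\,z^{j_1+\cdots+j_r}.
\end{equation}
Functions in $\CC$ are nonnegative, so (a) follows from \eqref{Ctilde} and \eqref{Bf}.

(b) For $f\in\CC$ let
$$A_f(z)=\frac1{\tilde P(z)}\sum_{n\geq0}f(a+n)\,\tilde p_nz^n=\sum_{n\geq0}\alpha_nz^n.$$
Applying $a+z\frac d{dz}$ to $A_f\tilde P$ gives $B_f\tilde F=A_f\tilde F+zA_f'\tilde P$. Since $a\tilde P=(1-\tilde C)\tilde F$, this is $aB_f=aA_f+(1-\tilde C)zA_f'$, or
$$(a+n)\alpha_n=a\,[z^n]B_f(z)+\sum_{j=1}^n\tilde c_j\,(n-j)\,\alpha_{n-j}.$$
Here $[z^n]$ extracts the coefficient of $z^n$. By \eqref{Bf}, part (a) and induction, $A_f$ has nonnegative coefficients.

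Let $d_j=u_{j-1}-u_j\geq0$. Comparing coefficients in $(1-z)F=a(1-z)UP$ gives
$$(a+n)p_n-(a+n-1)p_{n-1}=ap_n-a\sum_{j=1}^nd_jp_{n-j}\quad\text{ for }n\in\nat.$$
We multiply by $h(a+n)$ and put $\kappa(t)=t(1-\rho(t))$ to get
$$v_n-v_{n-1}=a\tilde p_n-\kappa(a+n-1)\,\tilde p_{n-1}-a\sum_{j=1}^nd_j\,\rho_j(a+n-j)\,\tilde p_{n-j}.$$
Together with $v_0=a\tilde p_0$ this means
\begin{equation}\label{Utilde}
(1-z)\tilde U(z)=1-\frac za\,A_\kappa(z)-\sum_{j\geq1}d_jz^jA_{\rho_j}(z).
\end{equation}
Write $\rho(t)=\eta(1/t)$. As $\eta\leq1$, the function $1-\eta$ is a Bernstein function. Hence $\kappa(1/x)=(1-\eta(x))/x$ is completely monotone by (F1), so $\kappa\in\CC$. Thus all coefficients of positive degree in \eqref{Utilde} are nonpositive, which is the assertion.
\end{proof}

\subsection{General distributions}

We use the familiar approximation by Poisson mixtures, cf.\ \cite{SvH}. It is applied to the measure with Laplace transform $1/m_\mu$ and not to $\mu$ itself.

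\begin{proof}[Proof of Theorem \ref{main}, except for the necessity in {\rm(a)}]
Let $\mu\in\RR$ and $m=m_\mu$. For $N\in\nat$ define the Bernstein function
$$m_N(q)=m\big(N(1-e^{-q/N})\big).$$
We have $N(1-e^{-q/N})\geq q/(1+q)$, and $m$ is positive, nondecreasing and concave. Hence $m_N(q)\geq m(q)/(1+q)$. Since $\int_0^q1/m=-\log L_\mu(q)<\infty$, the completely monotone function $1/m_N$ is integrable at $0$. By (F3) there is a distribution $\mu_N$ with Laplace transform $\exp(-\int_0^q1/m_N)$. Dominated convergence shows that $\mu_N\to\mu$ weakly.

Taylor expansion of $m$ at $N$ gives, for $|z|<1$,
$$m(N(1-z))=m(N)\big(1-C(z)\big),\quad\text{ where }\quad c_j=\frac{(-1)^{j-1}N^jm^{(j)}(N)}{j!\,m(N)}\geq0.$$
With $a=N/m(N)$ and $U=1/(1-C)$ we get $1/m_N(q)=(a/N)\,U(e^{-q/N})$, and thus
$$L_{\mu_N}(q)=e^{-aq/N}\exp\Big(-a\sum_{n\geq1}\frac{u_n}n\,\big(1-e^{-nq/N}\big)\Big).$$
So $\mu_N$ is the law of $(a+Z)/N$ for a compound Poisson variable $Z$ on $\nat_0$. By \eqref{logs}, $C$ and $U$ are the series \eqref{series} belonging to $a$ and $Z$.

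Let $h$ be admissible and write $h(t)=e^{ct}h_0(t)$ with $-h_0'(t)/h_0(t)=\beta(1/t)$. For $\eps>0$ the function $f_\eps(t)=h_0(t+\eps)$ is bounded and continuous on $[0,\infty)$. Moreover,
\begin{equation}\label{rho}
\rho(t):=\frac{f_\eps((t+1)/N)}{f_\eps(t/N)}=\exp\left(-\frac1N\int_0^1\beta\Big(\frac N{t+r+N\eps}\Big)\,dr\right).
\end{equation}
In terms of $x=1/t$ the argument of $\beta$ is the Bernstein function $Nx/(1+(r+N\eps)x)$. Hence $\rho\in\CC$ by (F1), and clearly $\rho\leq1$. Theorem \ref{discrete}(a), Lemma \ref{lattice} and a change of scale show that $\nu_N:=\mu_N^{f_\eps}$ belongs to $\RR$. As $N\to\infty$, $\nu_N$ converges weakly to $\nu:=\mu^{f_\eps}$. Thus $\nu\in\RR$ by Lemma \ref{basic}(b).

Now let $h_\eps(t)=e^{ct}f_\eps(t)$. This function is bounded near $0$ and increases to $h$ as $\eps\downarrow0$. It is therefore $\mu$-integrable as soon as $h(t)$ or $t\,h(t)$ is, and then $\mu^{h_\eps}\in\RR$ by Lemma \ref{basic}(b). If $h$ is integrable, monotone convergence gives $\mu^{h_\eps}\to\mu^h$, so that $\mu^h\in\RR$. In particular $\mu^h$ is infinitely divisible. If $w(t)=t\,h(t)$ is integrable, then $\mu^w$ is the limit of the laws $\mu^{h_\eps}$ weighted by $t$. These are infinitely divisible by Lemma \ref{basic}(a), and hence so is $\mu^w$. This proves (b) and the sufficiency in (a).

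In the situation of (c) we have $\beta-c\geq0$, so we may take $c=0$. By (F3), $\chi(q)=q/m(q)$ is a Bernstein function. Therefore $a(1-z)U(z)=\chi(N(1-z))$ has nonpositive coefficients in all positive degrees, i.e.\ $(u_n)$ is nonincreasing. By Theorem \ref{discrete}(b) the same is true of $(\tilde u_n)$. Consequently the positive function
$$\frac{N(1-e^{-q/N})}{m_{\nu_N}(q)}=a\Big(1-\sum_{j\geq1}(\tilde u_{j-1}-\tilde u_j)\,e^{-jq/N}\Big)$$
is a Bernstein function. So is its limit $q/m_\nu(q)$, and $\nu=\mu^{h_\eps}$ is self-decomposable by (F3). Self-decomposability is preserved under weak limits, and $\eps\downarrow0$ gives (c).
\end{proof}

\subsection{Necessity of the condition on the weight}

It is enough to test the weight on shifted and rescaled negative binomial distributions.

\begin{proof}[Proof of the necessity in Theorem \ref{main}{\rm(a)}]
Suppose that $h$ preserves $\RR$. By Lemma \ref{basic}(b) so does $e^{-bt}h(t)$, and this factor does not affect admissibility. We may therefore assume that $h$ is bounded near infinity.

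Fix $s,y>0$ and put $a=s/y$. For $\zeta\in(0,1)$ let $Z$ have the negative binomial distribution $\binom{a+n-1}n\zeta^n(1-\zeta)^a$, $n\in\nat_0$. It satisfies \eqref{panjer} with $C(z)=\zeta z$. Hence the law of $y(a+Z)=s+yZ$ is in $\RR$, and $h$ is integrable with respect to it. After weighting, $Z$ has the pgf $P(\zeta z)/P(\zeta)$, where
$$P(z)=\sum_{n\geq0}h(s+ny)\binom{a+n-1}nz^n.$$
Since $\zeta<1$ is arbitrary, our assumption and Lemma \ref{lattice} show that
\begin{equation}\label{H}
H_y(z):=\frac{P'(z)}{aP(z)+zP'(z)}=\frac{\sum_{n\geq0}h(s+(n+1)y)\binom{a+n}nz^n}{\sum_{n\geq0}h(s+ny)\binom{a+n}nz^n}
\end{equation}
is given on $[0,1)$ by a power series with nonnegative coefficients. Its coefficient of $z$ equals
$$(a+1)\,\frac{h(s)h(s+2y)-h(s+y)^2}{h(s)^2}.$$
Thus $\log h$ is midpoint convex and, being measurable, convex. It is bounded above near infinity and hence nonincreasing. In particular $h$ is convex, it is bounded and Lipschitz continuous on $[s,\infty)$, and it is differentiable outside a countable set.

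From now on let $s$ be a point of differentiability. For $z\in[0,1)$ let $Y=s+yZ'$, where $Z'$ has the distribution $\binom{a+n}nz^n(1-z)^{a+1}$, $n\in\nat_0$. By \eqref{H},
$$Q_y(z):=\frac{H_y(z)-1}y=\frac{\Exp\big[(h(Y+y)-h(Y))/y\big]}{\Exp[h(Y)]}.$$
The variable $Y\geq s$ has mean $s+(s+y)z/(1-z)$ and variance $y(s+y)z/(1-z)^2$. So it tends to $s/(1-z)$ in probability as $y\downarrow0$. By convexity and bounded convergence,
\begin{equation}\label{limit}
Q_y(z)\to(\log h)'\Big(\frac s{1-z}\Big)\quad\text{ as }y\downarrow0
\end{equation}
whenever $h$ is differentiable at $s/(1-z)$. This includes $z=0$ and all but countably many $z\in[0,1)$.

The series $Q_y(z)-Q_y(0)$ have nonnegative coefficients. By \eqref{limit} they stay bounded on compact subsets of the unit disc as $y\downarrow0$. By Vitali's theorem they converge to a series $\sum_{n\geq1}e_nz^n$ with $e_n\geq0$. The right derivative of $\log h$ is monotone, and on $(s,\infty)$ it agrees with a continuous function outside a countable set. Hence it agrees with that function on all of $(s,\infty)$. Substituting $z=1-sx$ we find
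$$\beta(x):=-(\log h)'(1/x)=-(\log h)'(s)-\sum_{n\geq1}e_n(1-sx)^n\quad\text{ for }0<x<1/s.$$
Thus $(-1)^n\beta^{(n+1)}\geq0$ on $(0,1/s)$ for all $n\in\nat_0$. Also $\beta\geq0$, because $h$ is nonincreasing. Since $s$ can be arbitrarily small, $\beta$ is a Bernstein function.
\end{proof}

\section{Weighted total progenies and passage times}

\subsection{Arbitrary offspring distributions and L\'evy processes}

A distribution on $\nat_0$ with $p_0>0$ is infinitely divisible if and only if $\log(P(z)/p_0)$ has nonnegative coefficients, and then it is compound Poisson; see Chapter II of \cite{SvH}. The coefficient of $z^2$ yields the necessary condition
\begin{equation}\label{nec}
2p_0p_2\geq p_1^2.
\end{equation}

\begin{theorem}\label{universal}
{\rm(a)} Let $\mu$ be the law of a total progeny $T_a$ or of a passage time $\tau_a$ as in Section 2, or a positive convolution power of such a law. Let $k\leq1$, let $h$ be admissible, and assume that $w(t)=t^kh(t)$ is $\mu$-integrable. Then $\mu^w$ is infinitely divisible.

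{\rm(b)} Let $k>1$. For every $a\in\nat$ there is a bounded subcritical offspring distribution such that the law of $T_a$ weighted by $t^k$ is not infinitely divisible. For every $a>0$ the same happens for $\tau_a$ and a suitable compound Poisson process with negative drift.
\end{theorem}
\begin{proof}
(a) We have $\mu\in\RR$ by Lemmas \ref{examples} and \ref{basic}(b). Since $t^{k-1}h(t)$ is admissible, Theorem \ref{main}(b) applies.

(b) Take $g(z)=1-\eps+\eps z^d$ with $d\in\nat$ and $0<\eps<1/d$. Then all moments of $T_a$ are finite, and Dwass' formula \cite{Dwa} gives
$$\Pr\{T_a=a+dn\}=\frac a{a+dn}\binom{a+dn}n\eps^n(1-\eps)^{a+dn-n}\quad\text{ for }n\in\nat_0.$$
For the weighted law of $(T_a-a)/d$, condition \eqref{nec} reads
$$a^{k-1}(a+2d)^k(a+2d-1)\geq(a+d)^{2k}.$$
It fails for large $d$, since $k+1<2k$.

Next let $(X_t+t)_{t\geq0}$ be a Poisson process of rate $\lambda<1$. Then $\psi(x)=x-\lambda(1-e^{-x})$ and $\Phi(q)=q+\lambda(1-G(e^{-q}))$, where $G$ is the solution of \eqref{GW} for $g(z)=e^{\lambda(z-1)}$. So $\tau_a-a$ has the pgf $\exp(\lambda a(G(z)-1))$, which is that of the GPD with $\theta=\lambda a$ by Theorem 3.1 of \cite{FKS}. The weighted law is \eqref{pk}, and \eqref{nec} becomes
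\begin{equation}\label{necGPD}
a^{k-1}(a+2)^{k+1}\geq(a+1)^{2k}.
\end{equation}
This fails for small $a$. Multiplying the process by a constant moves the counterexample to any prescribed level.
\end{proof}

The polynomial form of Theorem \ref{discrete} gives a multivariate statement. Let $N_j$ be the number of individuals in the Galton-Watson process who have exactly $j$ children, so that $T_a=a+\sum_{j\geq1}jN_j$.

\begin{theorem}\label{profile}
Let $w(t)=t^kh(t)$ with $k\leq1$ and $h$ admissible, and assume $\Exp[w(T_a);\,T_a<\infty]<\infty$. Under the probability measure with density proportional to $w(T_a)1_{\{T_a<\infty\}}$, the vector $(N_1,\ldots,N_d)$ has a compound Poisson distribution on $\nat_0^d$ for every $d\in\nat$.
\end{theorem}
\begin{proof}
Keep $g_0$ fixed and regard $g_1,g_2,\ldots$ as free nonnegative variables, with $G$ the formal solution of $G=zg(G)$. Then $p_n=[z^{a+n}]G(z)^a$ is the sum of $\prod_{j\geq0}g_j^{N_j}$ over all ordered forests with $a$ roots and $a+n$ vertices. The computation in Lemma \ref{examples} still gives $C=zg'(G)$. So each $c_j$ is a polynomial in $g_1,g_2,\ldots$ with nonnegative coefficients.

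The function $w(t)/t$ is admissible. As in \eqref{rho}, it satisfies the hypothesis of Theorem \ref{discrete}. With this weight we have $\tilde F(z)=\sum_nw(a+n)p_nz^n$ and $\tilde F(0)=w(a)g_0^a$. By Theorem \ref{discrete}(a) and \eqref{logs}, $\log(\tilde F(z)/\tilde F(0))$ is a power series in $z,g_1,g_2,\ldots$ with nonnegative coefficients.

Now insert the given offspring probabilities, multiply $g_j$ by $s_j\in[0,1]$ for $1\leq j\leq d$, and set $z=1$. All terms are nonnegative, and the sums are finite by assumption. The joint pgf of $(N_1,\ldots,N_d)$ thus has the form $\exp(Q(s_1,\ldots,s_d)-Q(1,\ldots,1))$, where $Q$ has nonnegative coefficients.
\end{proof}

\begin{remark}
For a L\'evy process and $s>0$, fractional integration of \eqref{Levy} gives
$$\Exp[\tau_a^{1-s}e^{-q\tau_a};\,\tau_a<\infty]=\frac a{\Gamma(s)}\int_{\Phi(q)}^\infty(\psi(x)-q)^{s-1}e^{-ax}\,dx.$$
Integrals of this form occur in the formula of Duhalde, Foucart and Ma \cite[Theorem 1]{DFM} for the total population of a continuous-state branching process with immigration up to a hitting time, if the immigration mechanism is taken to be $s\psi'$. For pure powers and L\'evy processes this suggests another route to infinite divisibility, in the spirit of the diffusion models of \cite{BBH} for generalized inverse Gaussian laws. Our proof needs no such representation.
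\end{remark}

\subsection{The weighted generalized Poisson distribution}

We return to the family \eqref{pk}, now with a real index $k$.

\begin{cor}\label{FKScor}
Let $k\in\rr$ and $\lambda\in(0,1)$. The distribution \eqref{pk} is infinitely divisible for all $\theta>0$ if and only if $k\leq1$. For $k\leq0$ and all $\theta>0$ it is discrete self-decomposable and hence unimodal.
\end{cor}
\begin{proof}
Let $a=\theta/\lambda$ and $g(z)=e^{\lambda(z-1)}$. The GPD has the pgf $\exp(\theta(G(z)-1))=(G(z)/z)^a$. Its shift by $a$ is thus the $a$-th convolution power of the law of $T_1$, and \eqref{pk} arises from the GPD by the factor $(a+n)^k$. The first assertion follows from Theorem \ref{universal}(a) and \eqref{necGPD}.

For the GPD we have $C=\lambda G$. By Theorem 3.3 of \cite{FKS} with $\theta=0$, the coefficients of $U=1/(1-\lambda G)$ are $u_n=(\lambda n)^ne^{-\lambda n}/n!$. Hence $u_{n+1}/u_n\leq\lambda e^{1-\lambda}\leq1$. For $k\leq0$ we can apply Theorem \ref{discrete} with $\rho(t)=(1+1/t)^k$. It shows that $\tilde P'/\tilde P=a\sum_{n\geq0}\tilde u_{n+1}z^n$ has nonnegative and nonincreasing coefficients. By Steutel and van Harn \cite{SvH79} this property characterizes discrete self-decomposability and implies unimodality.
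\end{proof}

\subsection{Overview of the weighted families}

Table 1 collects members of $\RR$ and the infinitely divisible families that they generate. In the first three rows $t=a+n$ and $z=e^{-q}$. Every entry of the last column may be multiplied by an admissible $h(t)$, provided that the product can be normalized.

\begin{table}[ht]
{\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}\hline
$\mu$ & $m_\mu(q)$ & weighted law, $k\leq1$\\ \hline\hline
total progeny $T_a$ & $(1-zg'(G(z)))/a$ & $(a+n)^{k-1}\,[x^n]\,g(x)^{a+n}$\\ \hline
shifted negative binomial & $(1-\zeta z)/a$ & $(a+n)^k\binom{a+n-1}n\zeta^n$\\ \hline
shifted GPD, $a=\theta/\lambda$ & $(1-\lambda G(z))/a$ & $(\theta+\lambda n)^{n+k-1}e^{-\lambda n}/n!$\\ \hline
passage time $\tau_a$ & $\psi'(\Phi(q))/a$ & $t^k\Pr\{\tau_a\in dt\}$\\ \hline
gamma, shape $\gamma$, rate $\delta$ & $(q+\delta)/\gamma$ & $t^{k+\gamma-1}e^{-\delta t}\,dt$\\ \hline
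\end{tabular}}
\vspace*{1ex}
\caption{\small Distributions of renewal type and the resulting infinitely divisible laws, up to normalization.}
\end{table}

Apply Theorem \ref{main}(c) to the gamma distribution and $h(t)=\prod_i(t+b_i)^{-s_i}$, and let $\delta\downarrow0$. This shows that Bondesson's densities from the Introduction are self-decomposable, and hence so are their weak limits, which include the lognormal and generalized inverse Gaussian laws. We thus recover this part of his theorem, although not the stronger GGC property. The second row gives a lattice counterpart. For $0<\zeta<1$, $b_i\geq a>0$ and $s_i\geq0$, the distribution proportional to
$$\binom{a+n-1}n\,\zeta^n\prod_{i=1}^r(n+b_i)^{-s_i},\quad n\in\nat_0,$$
is discrete self-decomposable. This follows from Theorem \ref{discrete} as in the proof of Corollary \ref{FKScor}, now with $u_n=\zeta^n$.

In the actuarial setting, the laws of $n$ in the first three rows are compound Poisson claim number distributions. The corresponding total claim sizes are therefore compound Poisson as well, for any distribution of the i.i.d.\ individual claims.

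\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{theorem}{0}

We have used the following standard facts.

\smallskip
(F1) Completely monotone functions are the Laplace transforms of measures on $[0,\infty)$. They are stable under products, and Bernstein functions are stable under composition. Both classes are stable under mixtures and pointwise limits, as long as these are finite, and their members extend analytically to the right half-plane. If $\eta$ is completely monotone and $\beta$ is a positive Bernstein function, then $\eta\circ\beta$ and $\beta(x)/x$ are completely monotone. In particular, so are $1/\beta$ and $e^{-\beta}$. See Chapters 1 and 3 of \cite{SSV}.

\smallskip
(F2) Let $f$ be real analytic on $(0,\infty)$ and, for large arguments, equal to the Laplace transform of a nonnegative measure. Then this representation holds on all of $(0,\infty)$. The reason is that a finite abscissa of convergence is a singular point of such a transform; see Theorem 5b in Chapter II of \cite{Wid}.

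\smallskip
(F3) The Laplace transforms of the infinitely divisible laws on $[0,\infty)$ are exactly the functions $\exp(-\int_0^q\eta)$ with $\eta$ completely monotone and integrable at $0$. Such a law is self-decomposable if and only if $\eta(q)=d+\int_0^\infty e^{-qt}\ell(t)\,dt$ with $d\geq0$ and $\ell$ nonincreasing. Equivalently, $q\,\eta(q)$ is a Bernstein function. See Chapters III and V of \cite{SvH} and Chapter 3 of \cite{SSV}.

\smallskip
It remains to verify the stability properties of $\CC$.

\begin{lemma}\label{cone}
Let $a>0$ and $b\geq0$. If $f,f_1\in\CC$, then $f\cdot f_1$, $f(\cdot+b)$ and the function $Df$ in \eqref{D} belong to $\CC$.
\end{lemma}
\begin{proof}
Products are covered by (F1). Write $f(t)=\eta(x)$ with $x=1/t$. Then $f(t+b)=\eta(x/(1+bx))$, and $x/(1+bx)$ is a Bernstein function, so (F1) applies again. Finally,
$$Df(t)=\frac{\eta(x)-\eta(1/a)}{1-ax}=\frac1a\int_0^1(-\eta')\Big(rx+\frac{1-r}a\Big)\,dr.$$
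The integrand is completely monotone in $x$ for every $r$, and hence so is the integral.
\end{proof}

\end{document}
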